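# Grouping Students Optimally for Every Reference Percentile

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider dividing N students into k ≥ 2 groups when each student rises to the score found at the p-percentile of the stronger members of the same group. Agrawal, Nandanwar and Murty maximized the total gain in O(N log N) time when the groups are equal and 100/(100−p) is an integer, and left the other percentiles open. We solve the problem for every p ∈ (0, 100] in O(N log k) time, even if each group has its own prescribed size and percentile. Our partition maximizes the total gain and also, for all i at once, the ith highest final score. For equal groups of size n ≥ 2 with a common percentile, we determine the deterministic comparison complexity up to an absolute constant factor. It is Θ(N) if p = 100 or 100/(100−p) is an integer. For every other fixed p, it is Θ(N log k) once n is large enough.

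## 1. INTRODUCTION

What students learn from one another depends on who is placed with whom. Agrawal, Nandanwar and Murty [2] modeled this dependence with a parameter p, chosen by the educator: a student improves to the level of the peer at the p-percentile of the stronger students in the group. They showed how to form optimal groups of equal size whenever 100/(100−p) is an integer. Of the whole-number percentiles 1, …, 99, eight meet this condition.

The restriction has a structural cause. The final scores in a group add up to a weighted sum of the initial scores. For the percentiles treated in [2], a stronger member never has a smaller coefficient, so the rearrangement inequality applies. For other percentiles the coefficients can oscillate, and their study was deferred in [2]. This paper removes the restriction by working with the partial sums of the coefficients, which turn out to be the integer parts of a concave function.

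### 1.1 Contributions

- We give an optimal O(N log k) algorithm for all percentiles in (0, 100]. The groups may have different prescribed sizes and different percentiles (Theorem 1).

- Its sorted list of final scores is, entry by entry, at least that of any other partition. One partition therefore maximizes the total gain, the lowest final score, and the number of students who reach any given pass mark.

- For equal groups with a common percentile and distinct scores, we describe all optimal partitions (Lemma 6). In this setting we prove matching upper and lower bounds on the number of comparisons, for every p and all k, n ≥ 2 (Theorem 2).

- We extend the solution to repeated regrouping, and to group sizes that are free up to given capacities (Section 5).

### 1.2 Limitations

- We adopt the learning model of [2], including its percentile rule, which does not interpolate between scores. Our results are mathematical, and we report no experiments.

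- The lower bound concerns deterministic comparison algorithms. We do not claim that O(N log k) is best possible for every list of unequal sizes.

## 2. RELATED WORK

Agrawal, Golshan and Terzi [1] studied grouping as an optimization problem in a model where the students below the group mean benefit. The percentile model is due to [2], which is the closest work to ours. We reuse its idea of writing the gain through one coefficient per position. To our knowledge, its theorem was the best available for this model.

Later work on peer learning considered other objectives. Esfandiari et al. [7] combine learning potential with affinities between members. Wei, Koutis and Basu Roy [12] study repeated grouping under different update rules. In the allocation model of Aziz, Narang and Suzuki [3], a bundle is worth one quantile of its items. Here, in contrast, a group contributes a separate quantile for each member.

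Several of our tools are classical. Taking pieces of chains in order of average weight is the rule of Horn [10] and Sidney [11] for minimizing weighted completion time. For our problem, that objective corresponds to equally spaced scores. Merging hull edges by slope is also standard for (min,+) convolution; see, for example, [13]. For general coefficients the rule does not maximize every partial sum (Remark 1). It does so here because of a rounding property known in discrete geometry as digital convexity [5]. Lemma 3 is an elementary relative of results on lattice points in Minkowski sums [8].

For the running time, we adapt the reflection argument of Hayes and Larman [9] for vertices of integer hulls, and we use multiple selection [4, 6]. We prove the forms we need, apart from standard linear-time routines for medians and for the hull of sorted points.

## 3. PROBLEM STATEMENT

A class has N students with scores $\theta_1\ge\dots\ge\theta_N\ge 0$. The student with score $\theta_t$ has *rank* t. Scores are distinct in [2]. We allow ties, and break them by a fixed order of the students. Within a group, the best-ranked member has *position* 1, the next has position 2, and so on.

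The scores are given unsorted. Comparisons and arithmetic operations, including rounding, have unit cost. Logarithms are to base 2.

### 3.1 Learning up to p-Percentile

The member at position j+1 has j peers above. The rule of [2] selects the $\lceil jp/100\rceil$-th of these, counted from below. This *reference student* has position

$$j+1-\lceil jp/100\rceil \;=\; 1+\lfloor j(1-p/100)\rfloor. \tag{1}$$

For j = 0, Eq. 1 makes the best member his or her own reference. A student's *final score* is the initial score of the reference student. The *gain* is the final score minus the initial score.

**Problem 1 (Percentile Partitioning).** Given k ≥ 2, positive integers $n_1,\dots,n_k$ with sum N, and $p_1,\dots,p_k\in(0,100]$, partition the class into groups $G_1,\dots,G_k$ with $|G_g|=n_g$ so as to maximize the total gain. Group $G_g$ uses percentile $p_g$.

The problem of [2] is the *uniform* case, in which every $n_g=n$ and every $p_g=p$. We omit p = 0, for which Eq. 1 makes all gains zero.

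A partition is *dominant* if, for every i, its ith highest final score is at least that of every feasible partition. A dominant partition maximizes every symmetric nondecreasing function of the final scores. In particular, it solves Problem 1.

## 4. SOLUTION

**Theorem 1.** *Every instance of Problem 1 has a dominant partition that depends on the scores only through their ranking. Such a partition can be found in O(N log k) time.*

In the uniform case, the exact complexity is governed by an integer $D=D(p,n)$ with $0\le D<n$, defined in Eq. 5 below.

**Theorem 2.** *Consider the uniform case with k, n ≥ 2 and p ∈ (0, 100].*

*(a) A dominant partition can be found in $O(N+kD\log k)$ time.*

*(b) Every deterministic comparison algorithm that maximizes the total gain for all distinct scores makes $\Omega(N+kD\log k)$ comparisons in the worst case.*

*(c) If p = 100 or 100/(100−p) is an integer, then D = 0. For every other fixed p, D = Θ(n) as n → ∞.*

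*The constants in (a) and (b) are absolute.*

We first rewrite the objective. Consider one group, with size n and percentile p. Let $\gamma_r$ be the number of members whose reference has position r, and put

$$W(r)=\gamma_1+\dots+\gamma_r,\qquad W(0)=0 .$$

We write $W_g$ for this function in group g.

Given a partition, let $r_g(t)$ be the number of members of $G_g$ among the t best students of the class. The number of students whose reference has rank at most t is then

$$F(t)=\sum_{g=1}^k W_g\big(r_g(t)\big). \tag{2}$$

Since F(0) = 0 and F(N) = N, the final scores sum to

$$\sum_{t=1}^N \big(F(t)-F(t-1)\big)\theta_t \;=\; N\theta_N+\sum_{t=1}^{N-1}F(t)\,(\theta_t-\theta_{t+1}). \tag{3}$$

Moreover, the ith highest final score is

$$\theta_{\tau(i)},\qquad\text{where } \tau(i)=\min\{t: F(t)\ge i\}. \tag{4}$$

So a partition that maximizes F(t) for all t simultaneously is dominant. To construct one, we examine the shape of W.

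**Lemma 1.** *Let $\beta=\min\{n,\,100/(100-p)\}$, with β = n when p = 100. Then*

$$W(r)=\min\{n,\lceil \beta r\rceil\}\qquad (r=0,\dots,n).$$

*Proof.* Put α = 1 − p/100. By Eq. 1, W(r) counts the $j\in\{0,\dots,n-1\}$ with $1+\lfloor j\alpha\rfloor\le r$, that is, with $j\alpha<r$. If α ≥ 1/n, then β = 1/α and the count is as stated. Otherwise β = n, and both sides equal 0 for r = 0 and n for r ≥ 1. ∎

The *envelope* h is the least concave function on [0, n] with h(r) ≥ W(r) at all integers r. It is piecewise linear. Its *edges* are the maximal intervals on which it is linear, and its *vertices* are their endpoints. Each vertex v is an integer with h(v) = W(v). The slopes of the edges strictly decrease from left to right. The *width* of an edge [u, v] is v − u. We define

$$D(p,n)=\#\{r\in\{1,\dots,n\}: W(r)<h(r)\}. \tag{5}$$

**Lemma 2.** *$W(r)=\lfloor h(r)\rfloor$ for r = 0, …, n.*

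*Proof.* Let $c=\max_{0\le r\le n}(W(r)-\beta r)$, the maximum being over integers. Lemma 1 gives c < 1. The function $\min\{n,\beta x+c\}$ is concave and is at least W at the integers, so it is at least h. Therefore

$$W(r)\le\lfloor h(r)\rfloor\le\min\{n,\lfloor\beta r+c\rfloor\}\le\min\{n,\lceil\beta r\rceil\}=W(r).\qquad∎$$

**Example 1.** Take p = 60 and n = 8, so that β = 5/2. Then

$$\gamma=(3,2,3,0,0,0,0,0),\qquad W(1),\dots,W(8)=3,5,8,8,8,8,8,8.$$

The third member has a larger coefficient than the second. The edges are [0,1], [1,3] and [3,8], with slopes 3, 5/2 and 0. The only integer at which h and W differ is 2, where h(2) = 11/2. Thus D = 1.

### 4.1 Envelope_Partitions

The algorithm goes through the edges of all groups in order of slope. Each edge claims for its group the best remaining students, as many as its width.

**Algorithm 1 (Envelope_Partitions)**

1. **Input:** the scores, the sizes $n_g$, and the percentiles $p_g$.
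2. For each g, compute $W_g$ and the edges of its envelope $h_g$.
3. Merge the k lists of edges into one list $e_1,\dots,e_E$ of nonincreasing slope, breaking ties arbitrarily. Let $\ell_i$ be the width of $e_i$.
4. Split the class, from best to worst, into sets $S_1,\dots,S_E$ of consecutive ranks with $|S_i|=\ell_i$. The sets need not be sorted internally.
5. Put $S_i$ into the group that owns $e_i$.
6. **Return** $G_1,\dots,G_k$.

The widths of the edges of $h_g$ sum to $n_g$, so the output is feasible.

**Example 2.** Let p = 60, n = 8, k = 2 and $\theta_t=17-t$. By Example 1, the merged widths are 1, 1, 2, 2, 5, 5. In terms of ranks, the algorithm returns

$$G_1=\{1\}\cup\{3,4\}\cup\{7,\dots,11\},\qquad G_2=\{2\}\cup\{5,6\}\cup\{12,\dots,16\}.$$

The six best students receive coefficients 3, 3, 2, 3, 2, 3, and the total gain is 81. Dealing the students alternately gives 3, 3, 2, 2, 3, 3 and a gain of 80. The order 3, 3, 3, 3, 2, 2, which the rearrangement inequality would call for, is not produced by any partition.

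### 4.2 Proof of Theorem 1

**Optimality.** Let H be the continuous function on [0, N] with H(0) = 0 whose successive linear pieces have the widths and slopes of $e_1,\dots,e_E$. Let $r_g^*(t)$ denote $r_g(t)$ for the output of Algorithm 1.

**Lemma 3.** *If the integers $r_g$ satisfy $0\le r_g\le n_g$ and have sum t, then*

$$\sum_g W_g(r_g)\;\le\;\lfloor H(t)\rfloor\;=\;\sum_g W_g\big(r_g^*(t)\big).$$

*Proof.* The case t = 0 is trivial. Let rank t lie in $S_i$, let s be the slope of $e_i$, and put $x_g=r_g^*(t)$. The edges of each group are taken from left to right, so $H(t)=\sum_g h_g(x_g)$.

Every slope of $h_g$ to the left of $x_g$ is at least s, and every slope to the right is at most s. Hence

$$h_g(r_g)\le h_g(x_g)+s\,(r_g-x_g).$$

Both the $r_g$ and the $x_g$ sum to t, so $\sum_g W_g(r_g)\le\sum_g h_g(r_g)\le H(t)$. The left side is an integer, which proves the inequality.

For every group other than the owner of $e_i$, the point $x_g$ is a vertex. Thus at most one of the numbers $h_g(x_g)$ is not an integer. By Lemma 2,

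$$\sum_g W_g(x_g)=\sum_g\lfloor h_g(x_g)\rfloor=\Big\lfloor\sum_g h_g(x_g)\Big\rfloor=\lfloor H(t)\rfloor.\qquad∎$$

By Eq. 2 and Lemma 3, the output maximizes every F(t). By Eq. 4 it is dominant. The algorithm uses the scores only through their ranking.

**Remark 1.** The rounding property in Lemma 2 cannot be dropped. Consider two groups of seven under a non-percentile rule with γ = (2, 1, 4, 0, 0, 0, 0). Maximizing F(2) requires separating the two best students. Maximizing F(3) requires placing the three best together. For distinct scores, no partition is then dominant.

**Running time.** Sorting in Step 4 would give O(N log N). Two further lemmas reduce this to O(N log k).

**Lemma 4.** *For a group of size n, the edge widths ℓ satisfy $\sum \ell\log(n/\ell)\le 32n$.*

*Proof.* Put $Q=\lfloor n/\beta\rfloor$. We have W(r) = n for Q < r ≤ n, and h ≤ n. So the only possible vertices beyond Q are Q+1 and n, and at most two edges are not contained in [0, Q]. For integers 0 ≤ r ≤ Q,

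$$W(r)=\lceil\beta r\rceil=\beta r+\delta(r),\qquad 0\le\delta(r)<1. \tag{6}$$

Let [u, v] ⊆ [0, Q] be an edge of width ℓ. We claim that u < ℓ or Q − v < ℓ. Suppose instead that u − ℓ ≥ 0 and v + ℓ ≤ Q.

If δ(u) ≤ δ(v), consider the integer

$$y=2W(u)-W(v)=\beta(u-\ell)+2\delta(u)-\delta(v)<\beta(u-\ell)+1 .$$

It satisfies $y\le\lceil\beta(u-\ell)\rceil=W(u-\ell)\le h(u-\ell)$. But (u − ℓ, y) lies on the line that extends the graph of h over [u, v], and h is strictly below this line to the left of the vertex u. This is a contradiction. If δ(v) ≤ δ(u), the same argument applies to 2W(v) − W(u) at the point v + ℓ. The claim follows.

Consequently, an edge in [0, Q] with width in (L/2, L] lies in [0, 2L) or in (Q − 2L, Q]. Each of these intervals holds at most three such edges. Counting the two exceptional edges, at most eight edges have width in (L/2, L]. Taking $L=n/2^i$ gives

$$\sum\ell\log(n/\ell)\le\sum_{i\ge0}8\,\frac{n}{2^i}\,(i+1)=32n.\qquad∎$$

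**Lemma 5 (multiple selection; see [6]).** *A set of N items can be split into sets of consecutive ranks, of prescribed sizes $\ell_1,\dots,\ell_E$, in time $O\big(N+\sum_i\ell_i\log(N/\ell_i)\big)$.*

*Proof.* Split recursively at the median, which takes linear time [4]. Stop whenever the current range of ranks lies within one target set.

A range that is split at depth d has between 2 and $\lceil N/2^d\rceil$ items, and hence at most $2N/2^d$. It also crosses a boundary of each target set that it meets. So at most $\min\{\ell_i,\,4N/2^d\}$ items of the ith target set take part in splits at depth d. The sum over d is $O(\ell_i+\ell_i\log(N/\ell_i))$. ∎

Step 2 takes O(N) time by the usual upper-hull scan, since the points $(r,W_g(r))$ are already ordered. Step 3 takes O(N log k) time with a heap. For Step 4, Lemma 4 and the concavity of the logarithm give

$$\sum_i\ell_i\log\frac N{\ell_i}\le\sum_g\Big(n_g\log\frac N{n_g}+32n_g\Big)\le N\log k+32N .$$

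By Lemma 5, this step also takes O(N log k) time. This proves Theorem 1. ∎

### 4.3 Proof of Theorem 2

All groups now share one envelope h, and $H(t)=k\,h(t/k)$. Let its vertices be $0=v_0<\dots<v_m=n$. In this subsection, $\ell_j=v_j-v_{j-1}$ is the width of its jth edge.

Write the slope of that edge as $a_j/b_j$ in lowest terms, with $b_j\ge1$. Since h is an integer at the vertices, $d_j=\ell_j/b_j$ is an integer. For an integer r in the edge, h(r) is an integer exactly when $b_j$ divides $r-v_{j-1}$. Lemma 2 therefore gives

$$D=\sum_j(\ell_j-d_j)=n-\sum_j d_j,\qquad\text{and hence}\qquad \sum_{j:\,b_j\ge2}\ell_j\le 2D. \tag{7}$$

Call the ranks $kv_{j-1}+1,\dots,kv_j$ *layer j*. Cut this layer into $kd_j$ *blocks*, each of $b_j$ consecutive ranks.

**Lemma 6.** *A partition has $F(t)=\lfloor H(t)\rfloor$ for all t if and only if every group receives exactly $d_j$ whole blocks from each layer j. For distinct scores, these are exactly the partitions of maximum total gain.*

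*Proof.* Suppose that the blocks are distributed as stated, and let t be in layer j. Every $r_g(t)$ lies in $[v_{j-1},v_j]$, where h is linear, so $\sum_g h(r_g(t))=H(t)$. At most one block lies only partly within the t best ranks. So at most one summand is not an integer, and Lemma 2 gives $F(t)=\lfloor H(t)\rfloor$.

Conversely, suppose that $F(t)=\lfloor H(t)\rfloor$ for all t. Whenever H(t) is an integer, equality holds throughout

$$F(t)=\sum_g W(r_g(t))\le\sum_g h(r_g(t))\le k\,h(t/k)=H(t). \tag{8}$$

First take $t=kv_j$ with 0 < j < m. Choose s strictly between the two slopes at $v_j$. Then $h(r)\le h(v_j)+s(r-v_j)$, with equality only at $r=v_j$. Equality in Eq. 8 thus forces $r_g(kv_j)=v_j$ for every g. This also holds trivially for j = 0 and j = m. So each group receives $\ell_j$ students from layer j.

Next let t be the last rank of a block in layer j. Then H(t) is an integer, and Eq. 8 forces every $h(r_g(t))$ to be an integer. So $b_j$ divides every $r_g(t)-v_{j-1}$. Across one block, the counts $r_g$ therefore increase by nonnegative multiples of $b_j$ whose sum is $b_j$. Hence a single group receives the whole block.

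The last assertion follows from Eq. 3 and Lemma 3, because every $\theta_t-\theta_{t+1}$ is then positive. ∎

**Part (a).** Split the class into its layers. By Lemma 4,

$$\sum_j k\ell_j\log\frac{N}{k\ell_j}=k\sum_j\ell_j\log\frac n{\ell_j}\le32N,$$

so this takes O(N) time by Lemma 5.

If $b_j=1$, divide layer j equally among the groups in any way. If $b_j\ge2$, split it into k sets of $\ell_j$ consecutive ranks and give one set to each group. This costs $O(k\ell_j\log k)$ by Lemma 5. By Eq. 7, the total time is $O(N+kD\log k)$. The partition is dominant by Lemmas 3 and 6 and Eq. 4.

**Part (b).** Suppose that a correct algorithm makes at most C comparisons on every input with distinct scores.

We first show that C ≥ N/4. Since p > 0 and n ≥ 2, we have W(1) ≥ 2, while W(n) = n. So h is not linear, and $0<v_1<n$.

Suppose that a run on distinct positive scores makes fewer than N/4 comparisons. Then more than N/2 ≥ n students are never compared. Two of them, x and y, are placed in different groups. Change their scores to make x the best student and y the worst, or else y the best and x the worst. The run and its output are the same in both cases. The two sets of the $kv_1$ best students differ only by an exchange of x and y. They cannot both contain exactly $v_1$ members of the group of x, contrary to Lemma 6.

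We now count outputs. By Lemma 6, an optimal assignment of ranks to the k labeled groups is determined by the group of each block. By Eq. 7 there are N − kD blocks, so there are at most $k^{N-kD}$ such assignments. A fixed partition of the students is therefore optimal for at most $k^{N-kD}(n!)^k$ of the N! rankings.

The decision tree has at most $2^C$ reachable leaves. Using $N!\ge(N/e)^N$ and $n!\le n^n$, we obtain

$$2^C\ge\frac{N!}{k^{N-kD}(n!)^k}\ge\frac{(N/e)^N}{k^{N-kD}\,n^N}=e^{-N}k^{kD}.$$

Thus $kD\log k\le C+N\log e\le7C$. Together with N ≤ 4C, this gives

$$C\ge\frac{N+kD\log k}{11}.$$

**Part (c).** If p = 100 or 100/(100−p) is an integer, then β is an integer. So W agrees with the concave function $\min\{n,\beta x\}$, and D = 0.

For any other p, let n ≥ 100/(100−p), so that β = 100/(100−p). Let ε > 0 be the distance from β to the nearest integer, and put $Q=\lfloor n/\beta\rfloor$.

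Suppose that an edge of integer slope s meets [0, Q] in an interval of length λ ≥ 1. By Lemma 2, W = h at the integers of this edge. Eq. 6 then gives $|s-\beta|\,\lambda<1$. Hence λ < 1/ε and $s\in\{\lfloor\beta\rfloor,\lceil\beta\rceil\}$. Different edges have different slopes, so there are at most two such edges.

The edges of non-integer slope therefore have total width at least Q − 2/ε. By Eq. 7,

$$\tfrac12\lfloor n/\beta\rfloor-1/\varepsilon\le D<n .$$

This proves Theorem 2. ∎

In particular, fix a percentile p < 100 not covered by [2], and fix a sufficiently large group size. Then Θ(N log N) comparisons are necessary and sufficient as the class grows.

## 5. EXTENSIONS

### 5.1 Repeated Regrouping

Suppose that the class is regrouped over several rounds, with the final scores of one round serving as the initial scores of the next. Sizes and percentiles are prescribed for each round. Ties are handled as in Section 3.

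**Corollary 1.** *Applying Algorithm 1 in every round maximizes, over all sequences of partitions, the ith highest score after each round, for every i.*

*Proof.* Let x and y be the decreasingly sorted score vectors at the start of a round, under Algorithm 1 and under some other sequence of partitions. Assume inductively that x ≥ y entrywise.

Let τ be given by Eq. 4 with $F=\lfloor H\rfloor$ for this round. It does not depend on the scores. The ith highest final score of Algorithm 1 is $x_{\tau(i)}\ge y_{\tau(i)}$. By Lemma 3 and Eq. 4, no partition applied to y has an ith highest final score above $y_{\tau(i)}$. ∎

### 5.2 Choosing the Group Sizes

Suppose now that group g has percentile $p_g$ and a positive integer capacity $c_g$. It may have any size from 0 to $c_g$. Let $M=\sum_g c_g\ge N$.

**Corollary 2.** *Among all partitions that respect the capacities, a dominant one exists and can be found in O(M log k) time.*

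*Proof.* Form $W_g$, H and $r_g^*(t)$ for groups of sizes $c_g$. This needs no scores and takes O(M log k) time. By Eq. 1, reducing group g to size $n_g$ replaces $W_g$ by $\min\{n_g,W_g\}$. So by Lemma 3, every feasible partition satisfies

$$F(t)\le\min\{N,\lfloor H(t)\rfloor\}. \tag{9}$$

Let T be the least integer with H(T) ≥ N. Since $W_g(r)\ge r$, we have T ≤ N. By Lemma 3 we can choose integers $n_g$ with sum N such that

$$W_g\big(r_g^*(T-1)\big)\le n_g\le W_g\big(r_g^*(T)\big).$$

These sizes respect the capacities. The two bounds coincide except for the group that receives rank T, and for that group the left inequality is strict. Using $W_g(r)\ge r$ again, we get $n_g\ge r_g^*(T)$ for every g.

We can therefore place the T best students according to $r_g^*$ and fill the remaining places arbitrarily. This partition has $F(t)=\lfloor H(t)\rfloor$ for t < T and F(t) = N for t ≥ T. It attains Eq. 9 for every t.

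By Lemma 3, Algorithm 1 also attains Eq. 9 when it is run with the sizes $n_g$, omitting empty groups. (If only one group remains, there is nothing to compute.) Its output is dominant by Eq. 4. ∎

## 6. SUMMARY

We solved the percentile partitioning problem for every percentile in (0, 100], allowing unequal prescribed sizes and a different percentile in each group. The partial sums of the coefficients are the integer parts of their concave envelope. As a result, merging the envelopes by slope maximizes all order statistics of the final scores at once, in O(N log k) time. For equal groups with a common percentile and k, n ≥ 2, the deterministic comparison complexity is Θ(N + kD log k). This is linear for the percentiles treated in [2] and for p = 100. For every other fixed percentile, it is Θ(N log k) once the groups are large enough.

## 7. REFERENCES

[1] R. Agrawal, B. Golshan, and E. Terzi. Grouping students in educational settings. In *KDD*, 2014.

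[2] R. Agrawal, S. Nandanwar, and M. N. Murty. Grouping students for maximizing learning from peers. In *Educational Data Mining*, 2017.

[3] H. Aziz, S. Narang, and M. Suzuki. Maximum welfare allocations under quantile valuations. arXiv:2502.17869, 2025.

[4] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7, 1973.

[5] S. Brlek, J.-O. Lachaud, X. Provençal, and C. Reutenauer. Lyndon + Christoffel = digitally convex. *Pattern Recognition*, 42, 2009.

[6] D. Dobkin and J. I. Munro. Optimal time minimal space selection algorithms. *J. ACM*, 28, 1981.

[7] M. Esfandiari, D. Wei, S. Amer-Yahia, and S. Basu Roy. Optimizing peer learning in online groups with affinities. In *KDD*, 2019.

[8] C. Haase, B. Nill, A. Paffenholz, and F. Santos. Lattice points in Minkowski sums. *Electron. J. Combin.*, 15, 2008.

[9] A. C. Hayes and D. G. Larman. The vertices of the knapsack polytope. *Discrete Appl. Math.*, 6, 1983.

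[10] W. A. Horn. Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM J. Appl. Math.*, 23, 1972.

[11] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Oper. Res.*, 23, 1975.

[12] D. Wei, I. Koutis, and S. Basu Roy. Peer learning through targeted dynamic groups formation. In *ICDE*, 2021.

[13] H. Zhou. On the structure of (min,+) convolution. arXiv:2608.13310, 2026.
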